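\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[authoryear]{natbib}
\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\trans}{^{\rm T}}
\newcommand{\wh}{\widehat}

\title{Allocation of donor kidneys by the mean residual life gain over waiting: a sharp guarantee on the life-years saved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donor kidneys are scarce, and it has been proposed that each be given to the candidate whose mean residual life it would raise most. The rise can be measured against never receiving a transplant, as is usual, or against staying on the waiting list, where a later transplant remains possible. We show that this choice is decisive. Ranking by the first gain can forfeit all but an arbitrarily small fraction of the attainable life-years. Ranking by the second, using the mean residual life that the list itself exhibits under that ranking, always secures at least one half of the life-years gained by an optimal planner who knows the entire future organ supply. No implementable policy can guarantee a larger fraction. The result holds for lists of every size with Poisson listings and independent donors, and it allows arbitrary donor quality, compatibility and time-varying health. The constant one half was previously available for exponential lifetimes and gains that do not change with waiting. We also construct a score with the same guarantee by a monotone iteration from the usual gain, and show that errors in the fitted survival curves cost life-years only in proportion to their size.
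\end{abstract}

\noindent{\bf Keywords:} Mean residual life; kidney transplant; waiting list; prophet inequality.

\section{Introduction}

For most patients with end stage renal disease, a kidney transplant offers a longer life than dialysis, but the supply of organs falls far short of the need. In the U.S. registry figures for 2011--2018 quoted by \citet{zhao2023}, about 139,000 of 247,000 candidates received a kidney. A deceased donor kidney cannot be stored, donors differ widely in quality, and candidates deteriorate or die while they wait. Each organ is therefore placed on arrival, by ranking the current list according to a score.

A natural score is the increase in life expectancy that the organ would bring \citep{wolfe2008,schaubel2009}. \citet{zhao2023} estimated this increase as the difference between the mean residual lives with and without a transplant, under a flexible multi-index model, and recommended that candidates with larger differences receive higher priority. Their recommendation raises two questions. The first is whether a list run in this way in fact saves close to the attainable number of life-years. The second, which they left for future work, concerns the comparison group. Their comparison is with a patient who will never be transplanted, whereas a patient who is passed over today may well be transplanted later; about half of their study cohort was. A comparison with continued waiting is familiar from sequential stratification \citep{schaubel2006}. As a basis for allocation it appears circular, because the prospects of a waiting patient depend on the allocation rule that those prospects are meant to define.

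The efficiency of waiting lists has been studied in two lines of work. The first allows health to evolve and relies on large-list approximations or on simulation. \citet{zenios2000} and \citet{akan2012} optimized fluid models; \citet{zou2020} derived an upper bound on life-years under Markov health and a priority ranking motivated by it; \citet{gocmen2025} proved asymptotic optimality of an index rule for evolving jobs and identical servers; \citet{zilberstein2026} adjusted the immediate gain by a learned potential and evaluated it on heart transplant data. The second line proves guarantees for lists of every size. \citet{collina2020} and \citet{aouad2022} obtained constant factors for matching with exponential departures; \citet{kessel2022} found the sharp factor $1/2$ for a single waiting type; \citet{arnosti2026} established $1/2$ for arbitrary types with a static priority rule. The last result covers general matching markets and a benchmark that also foresees departures, but it requires exponential lifetimes and rewards that do not depend on the length of the wait. For other lifetimes, the guarantee reported there is $0.192$, under a variance condition and still with constant rewards. These assumptions exclude the dependence on time and health that mean residual life regression is designed to capture.

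We answer both questions without any model for the course of health. The gain over never being transplanted has no positive guarantee. The gain over continued waiting has the best possible one: whenever the mean residual life used in the score is the one observed on the resulting list, the list gains at least half as many life-years as a planner who knows all future donors. Thus the circularity does no harm, and a descriptive registry quantity suffices in place of the solution to an optimization problem. We also give a second score with the same guarantee, which can be computed before it is put to use. Our proofs build on the balancing of a threshold against a surplus in prophet inequalities \citep{samuelcahn1984,kleinberg2019} and, most directly, on \citet{arnosti2026}. Lemma~\ref{lem:rivals} adapts their deletion argument for Poisson arrivals, and our second score is a history-dependent counterpart of their value-based rule. The new steps are to condition on a patient's own failure to be chosen, to replace memorylessness by a martingale identity, and to recognize the observed mean residual life as a balanced value.

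Section~\ref{sec:model} describes the waiting list, and Section~\ref{sec:score} presents the two scores and their guarantee. Section~\ref{sec:examples} shows by three exact calculations that the conclusions are sharp. Section~\ref{sec:est} treats estimated curves, and Section~\ref{sec:disc} contains a discussion. The conditions, formal statements and proofs are given in the Supplement.

\section{Mean residual life on a waiting list}\label{sec:model}

Divide time into periods short enough that at most one donor appears in each. For a given candidate, let $t=0,1,\dots$ count the periods since listing, and let $D>0$ be the time from listing to death in the absence of a transplant. Let $\F_t$ be the untreated health history through $t$. It contains the baseline covariates $\X$, any later measurements, and whether $D>t$. A donor with features $o$ provides $k(o)$ kidneys, and a period without a donor is coded by $k(o)=0$.

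For a living candidate, write $m_N(t)=E(D-t\mid\F_t)$. Write $m_T(t,o)$ for her mean residual life, given $\F_t$, if she receives a kidney from donor $o$ at time $t$. The gain over never being transplanted is
\begin{equation}\label{eq:G}
G_t(o)=\{m_T(t,o)-m_N(t)\}I(D>t),
\end{equation}
and we set $G_t(o)=0$ for an incompatible donor. The model of \citet{zhao2023} is the special case in which the history consists of $\X$ and survival, donor features play no role, and both mean residual lives depend on $\X$ through $\bb\trans\X$.

In each period a Poisson number of candidates, with mean $\Lambda$, join the list, and their histories are independent and identically distributed. The donors of successive periods are independent with law $\pi$, and $\mu=\int k(o)\pi(do)$ is the mean supply. An organ not used in its own period is lost. A transplant at waiting time $W$ from donor $o$ adds $G_W(o)$ to the recipient's expected lifetime, so the life-years gained by a policy are the sum of these terms over all recipients. We put $W=\infty$, with gain zero, for a patient who is never transplanted.

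A policy is \emph{implementable} if it uses only the past, the present and independent randomization. Our benchmark is a \emph{planner} who in addition knows from the outset all future donors, listing dates and baseline covariates. Like anyone else, the planner learns the course of each patient's health only as it unfolds. Starting from an empty list, define
\[
R^*=\sup\ \limsup_{J\to\infty}J^{-1}E(\text{total gain in periods }1,\dots,J),
\]
where the supremum is over the planner's policies. No implementable policy gains more than $R^*$ per period.

A \emph{comparator} is a bounded process $C_t\ge0$ that is adapted to $\F_t$ and vanishes after death. It represents the life expectancy credited to the chance of a later transplant, and it defines the score
\begin{equation}\label{eq:score}
s_t(o)=G_t(o)-C_t=\big[m_T(t,o)-\{m_N(t)+C_t\}\big]I(D>t).
\end{equation}
Each candidate draws a fresh uniform number $\xi$ on $(0,1)$ in each period. For a fixed $\kappa\ge0$, her priority is $s_t(o)-\kappa\xi$, with ties going to the smaller $\xi$. The organs go to the $k(o)$ untransplanted candidates of highest priority, omitting any whose priority is not positive. We write $R(C)$ for the long-run expected gain per period under this rule. The case of interest is $\kappa=0$, in which the lottery only breaks ties; a small positive $\kappa$ serves in an existence proof. The choice $C=0$ is the ranking recommended by \citet{zhao2023}.

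\section{Two scores with the best possible guarantee}\label{sec:score}

First, suppose that the list is run with a comparator $C$ and is in its steady state. Let $T$ be a patient's actual time from listing to death, including life after any transplant. The mean residual life of a patient who stays on the list after period $t$ is
\begin{equation}\label{eq:mL}
m_L(t)=E(T-t\mid\F_t,\ W>t),\qquad D>t.
\end{equation}
Unlike $m_N$, this is a regression function of the observed data. Follow-up is not censored at transplantation, and the conditioning event does not look beyond $t$. We call $C$ \emph{self-consistent} if
\begin{equation}\label{eq:self}
m_N(t)+C_t=m_L(t)\quad\text{on }\{D>t\},\qquad t=0,1,\dots.
\end{equation}
The score is then simply $m_T(t,o)-m_L(t)$, and refitting $m_L$ to the registry leaves it unchanged. This is an instance of performative stability \citep{perdomo2020}. Our main result, Theorem~\ref{th:self}, is that every self-consistent comparator satisfies
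\begin{equation}\label{eq:main}
R(C)\ge\tfrac12(R^*-\kappa\mu),
\end{equation}
so that $R(C)\ge R^*/2$ when $\kappa=0$. When patient histories take finitely many values, a self-consistent comparator exists for every $\kappa>0$.

Second, we indicate why (\ref{eq:main}) holds. Call the patients listed so far who would be alive without a transplant the \emph{untreated population}. Each gain of the planner splits into a comparator and a score. A self-consistent comparator is a supermartingale, so the comparators collected by the planner amount to no more than their values at listing, and hence to no more than $R(C)$. The scores collected by the planner amount to no more than the best scores in the untreated population. The difficulty is that the rule has already transplanted much of that population, and that having waited is evidence of a crowded list. However, the rivals who beat a waiting patient have left. We show that her chance of receiving the next organ is at least what it would be if nobody had ever been transplanted. Summing this bound along the whole untreated lifetime shows that the second part is also at most $R(C)$.

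Third, the same bound yields a comparator that can be computed in advance. For any comparator and $y\ge0$, define
\begin{equation}\label{eq:n}
n_o(y)=\Lambda\sum_{t\ge0}\pr\{s_t(o)>y\},\qquad
\gamma_k(n)=\int_0^1\pr\{\Poi(nu)<k\}\,du,
\end{equation}
where $\Poi(n)$ is a Poisson variable with mean $n$. Thus $n_o(y)$ is the mean number of members of the untreated population whose score exceeds $y$. The function $\gamma_k$ is nonincreasing with values in $[0,1]$. Differentiation in $n$ shows that $n\gamma_k(n)=E\min\{\Poi(n),k\}$, which is nondecreasing. Put
\begin{equation}\label{eq:T}
\psi_t(C)=\int\!\!\int_0^{s_t(o)^+}\gamma_{k(o)}\{n_o(y)\}\,dy\,\pi(do),\qquad
(\T C)_t=E\{C_{t+1}+\psi_{t+1}(C)\mid\F_t\}.
\end{equation}

Finally, start from the usual gain, $C^{(0)}=0$, and iterate $C^{(l+1)}=\T C^{(l)}$. Theorem~\ref{th:comp} shows that the iterates increase to a limit $C^*$ and that $R(C^*)\ge R^*/2$ with $\kappa=0$. This construction needs no finiteness assumption. Both guarantees persist when listings and supply change over calendar time; see Supplement~\ref{sec:relax}.

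\section{Sharpness}\label{sec:examples}

The following three studies are exact calculations, and together they prove Theorem~\ref{th:sharp}. We specify $D$ and $G$, and take $m_T=m_N+G$. Throughout, $0<\epsilon<1/2$ and $\kappa=0$. A patient is \emph{alone} if her untreated lifetime on the list overlaps no other patient's.

\medskip\noindent{\bf Study 1:} \emph{The gain over never being transplanted has no guarantee.}
Let $D=\tau$, an integer with $\tau\ge(2/\epsilon)\log(1/\epsilon)$, and let $\Lambda=\epsilon/(2\tau)$. A patient is then alone with probability at least $1-\epsilon$. Each period brings one ordinary kidney with probability $1/2$, one excellent kidney with probability $\epsilon/2$, and otherwise nothing. The gains are $\epsilon$ and $1$, respectively, at every $t<\tau$. With $C=0$, a patient who is alone takes the first kidney to arrive, and her expected gain is at most $2\epsilon/(1+\epsilon)$. Hence $R(0)\le3\epsilon\Lambda$. The implementable policy that uses only excellent kidneys gains at least
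\[
\Lambda(1-\epsilon)\{1-(1-\epsilon/2)^\tau\}\ge\Lambda(1-\epsilon)^2.
\]
The ratio tends to zero with $\epsilon$. Adding a crowd of candidates with negligible positive gains makes organs scarce without changing this conclusion.

\medskip\noindent{\bf Study 2:} \emph{No implementable policy guarantees more than one half.}
This is the classical example for the prophet inequality \citep{krengel1978,kessel2022}. Let $D=2$ and $\Lambda=\epsilon/3$. A period brings one excellent kidney with probability $\epsilon$, nothing with probability $\epsilon$, and otherwise one ordinary kidney. At $t=0$ either kidney gives gain $1$. At $t=1$ an excellent kidney gives $1/\epsilon$ and an ordinary one gives $0$. Under an implementable policy a patient gains $1$ if transplanted at once, and at most $1$ in expectation otherwise, so the gain per period is at most $\Lambda$. The planner lets a patient who is alone wait exactly when the next kidney is excellent. Therefore $R^*\ge\Lambda(1-\epsilon)\{1+(1-\epsilon)^2\}$, and this bound divided by $\Lambda$ tends to $2$.

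\medskip\noindent{\bf Study 3:} \emph{For self-consistent scores, one half is exact even against implementable policies.}
Let each period bring $k$ identical organs with probability $1-\epsilon/2$, and otherwise none. Type A patients are listed at rate $(1-\epsilon)k$ and have $D=2$, $G_0=2-2\epsilon$ and $G_1=1$. Type B patients are listed at rate $2k$ and have $D=1$ and $G_0=1-\epsilon$. Let the comparator equal $c$ for type A at $t=0$, and zero otherwise. Every $c\in(1-\epsilon,1]$ gives the same rule: type A at $t=1$ comes first, type B second, and type A at $t=0$ last. Under this rule, Lemma~\ref{lem:rivals} shows that a waiting type A patient is transplanted at $t=1$ with probability
\[
c^\circ\ge(1-\epsilon/2)\,\pr[\Poi\{(1-\epsilon)k\}<k].
\]
For large $k$ this exceeds $1-\epsilon$, so $c=c^\circ$ is self-consistent. Type A is served at $t=0$ only when fewer than $k$ type B patients arrive, whence $R(C)\le k\{1+o(1)\}$ as $k\to\infty$. Serving type A at listing gains $2(1-\epsilon/2)(1-\epsilon)^2k\{1-o(1)\}$. The resulting bound on the ratio tends to $1/2$ as $k\to\infty$ and then $\epsilon\to0$.

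\section{Implementation with registry estimates}\label{sec:est}

Suppose, as in \citet{zhao2023}, that the history consists of $\X$ and survival. Let $S(t\mid\x)=\pr(D>t\mid\X=\x)$, and suppose that $S$ is positive for $t<\tau$ and zero from $\tau$ on. For a living patient, the equation $C=\T C$ becomes
\begin{equation}\label{eq:base}
S(t\mid\x)\,C_t(\x)=\sum_{u>t}S(u\mid\x)\,\psi_u(\x).
\end{equation}
If $S$ and $G$ depend on $\x$ only through $\bb\trans\x$, then so does every iterate of (\ref{eq:T}). The dimension reduction used to estimate the curves therefore carries over to the score.

Let $\wh S$ and $\wh G$ be estimates from an earlier registry. Compute $\wh C$ by the iteration of Section~\ref{sec:score} as though they were the truth, taking the listing rate and the distributions of covariates and donors as known. Theorem~\ref{th:est} shows that if gains are bounded by $B$, and the uniform errors of $\log\wh S$ and $\wh G/B$ are at most $\delta\le1/4$, then ranking by $\wh G-\wh C$ gains at least
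\[
R^*/2-8\Lambda B\delta
\]
per period. The constant does not involve $\tau$ or the number of covariates. Hence errors do not accumulate over the many periods of a long wait, and any uniform rate for the fitted curves is inherited by the allocation.

\section{Discussion}\label{sec:disc}

The two definitions of transplant benefit answer different questions. The gain over never being transplanted measures what an organ adds to a life, and it is the right quantity to sum when a policy is evaluated. For deciding who should receive today's organ, it is the gain over continued waiting that carries a guarantee. A program that ranks by $m_T-m_L$ never needs the lifetime of a patient who is denied all future organs, and condition (\ref{eq:self}) can in principle be checked against its own records. Multiplying $G$ by a bounded nonnegative weight fixed at listing gives the same guarantee for weighted life-years, which allows equity weights.

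The result has limits. One half is a worst-case factor, and Study 3 shows that a self-consistent score need not become optimal as the list grows. For very large lists, rules that also charge for the organs a patient will use later \citep{zou2020,gocmen2025} may do better. We have not shown that repeatedly refitting $m_L$ converges to a self-consistent score; the computed comparator $C^*$ avoids that question at the price of estimating the untreated course of health. Estimating $m_T$ still requires the usual causal assumptions, and $m_L$ is poorly determined at histories that few patients reach untransplanted. Finally, we have not modeled declined offers, and we report no analysis of registry data. How far actual lists lie above the guarantee is an empirical question.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplement}\end{center}

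Section~\ref{sec:derive} constructs the steady state and derives a recursion for the mean residual life on the list. Section~\ref{sec:theorems} gives the conditions and the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:relax} removes the assumption of stationarity.

\section{Derivations}\label{sec:derive}

Conditions C1--C3 of Section~\ref{sec:theorems} are in force throughout.

\subsection{The steady state and the typical patient}

Index the periods by all integers. Give each patient a \emph{mark}, consisting of her listing period, her whole untreated history and all her lottery numbers. The marks form a Poisson process $\eta$, independent of the donors, whose intensity measure we denote by $\nu$.

The size of the untreated population in a given period is Poisson with mean $\Lambda E\lceil D\rceil<\infty$. It is therefore zero with positive probability. By ergodicity it is zero in infinitely many past and future periods, and this remains true if finitely many patients are added. In such a period the list is empty under every rule. Running the rule forward from these periods defines the steady state. A list started empty agrees with it from the first such period on, so $R(C)$ is the expected gain in one period of the steady state.

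Priorities depend only on a patient's own mark and the donor. Induction over periods therefore gives the following \emph{deletion property}: removing a patient who has not been transplanted before period $j$ changes no allocation before period $j$.

We use the Mecke equation \citep[Theorem 4.1]{last2017}: for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
E\sum_{x\in\eta}f(\eta,x)=\int Ef(\eta+\delta_x,x)\,\nu(dx),
\end{equation}
where $\delta_x$ is the unit mass at $x$. The \emph{typical patient} is one extra patient, with an independent history and lottery numbers, added to the list. By (\ref{eq:mecke}) and stationarity, the expected sum of a quantity over all patients in one period is $\Lambda E\sum_t$ of that quantity for the typical patient at waiting time $t$. The expectation in (\ref{eq:mL}) refers to this patient.

\subsection{A recursion for the mean residual life on the list}

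Conditionally on the whole untreated history of the typical patient, let $a_t$ be the probability that $W\ge t$. Let $q_t(o)$ be the probability that $W=t$, given in addition that $W\ge t$ and that the current donor is $o$. Her history affects the allocations through time $t$ only by way of her scores through time $t$. Hence $q_t(o)$ and $a_{t+1}$ are $\F_t$-measurable. The current donor is independent of the past, so
\[
a_0=1,\qquad a_{t+1}=a_t\Big\{1-\int q_t(o)\pi(do)\Big\}.
\]
Also $a_t>0$, because a period has no donor with positive probability. Let $H$ be her gain, and put
\[
C^\circ_t=E(H\mid\F_t,\ W>t),\qquad Y^\circ_t=E(H\mid\F_t,\ W\ge t).
\]

\begin{Pro}\label{pro:rec}
For any comparator, $m_L(t)=m_N(t)+C^\circ_t$ on $\{D>t\}$, and
\[
C^\circ_t=E(Y^\circ_{t+1}\mid\F_t),\qquad
Y^\circ_t=C^\circ_t+\int q_t(o)\{G_t(o)-C^\circ_t\}\,\pi(do).
\]
In particular, $C$ is self-consistent if and only if $C=C^\circ$.
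\end{Pro}

\begin{proof}
Given $\F_u$, the allocations through time $u$ and the current donor are independent of the patient's later untreated health. Thus $E(D-t\mid\F_t,W>t)=m_N(t)$ on $\{D>t\}$. For the same reason, given $\F_u$, $W=u$ and the donor $o$, the mean of $T-D$ is $m_T(u,o)-m_N(u)=G_u(o)$. Since $T=D$ when $W=\infty$, the first claim follows. Next,
\[
a_{t+1}C^\circ_t=E\{HI(W>t)\mid\F_t\}=E(a_{t+1}Y^\circ_{t+1}\mid\F_t),
\]
and the positive $\F_t$-measurable factor $a_{t+1}$ cancels. The last identity follows by separating $W=t$ from $W>t$.
\end{proof}

\section{Guarantees and their sharpness}\label{sec:theorems}

We assume the following conditions. All underlying spaces are standard Borel.

\begin{enumerate}[label=C\arabic*]
\item (\emph{listings}) The numbers of patients listed in different periods are independent Poisson variables with mean $\Lambda<\infty$. The untreated histories are independent and identically distributed, are independent of these numbers, and satisfy $D>0$ and $E(D)<\infty$.
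\item (\emph{donors}) The donors of different periods are independent with law $\pi$ and are independent of the patients. Further, $\mu<\infty$ and $\pi\{o:k(o)=0\}>0$.
\item (\emph{gains}) The gain $G_t(o)$ is jointly measurable in $o$ and the history $\F_t$. It vanishes when $D\le t$, and $|G_t(o)|\le B$ for a constant $B$.
\end{enumerate}

There is no Markov, smoothness or monotonicity assumption, and the lifetime need not be bounded.

\begin{Th}\label{th:self}
Under Conditions C1--C3, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $\kappa\ge0$, every self-consistent comparator satisfies $R(C)\ge(R^*-\kappa\mu)/2$.
\item If $D$ is bounded and each $\F_t$ is finite, then a self-consistent comparator exists for every $\kappa>0$.
\end{enumerate}
\end{Th}

\begin{Th}\label{th:comp}
Under Conditions C1--C3, with $\kappa=0$, the following hold.
\begin{enumerate}[label=(\alph*)]
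\item Every comparator satisfies $R(C)\ge R^*/2-\Lambda E\sum_t|(\T C)_t-C_t|$.
\item The iterates $C^{(l)}$ increase to a comparator $C^*\le B$ with $\T C^*=C^*$. Hence $R(C^*)\ge R^*/2$.
\item At least one of $C^{(0)},\dots,C^{(L-1)}$ gains at least $R^*/2-\Lambda BE\lceil D\rceil/L$. If $\pr(D\le t+1\mid\F_t)\ge\theta>0$ for all $t$, then $C^*$ is the only fixed point of $\T$, and $|C^{(l)}_t-C^*_t|\le(1-\theta)^lB$.
\end{enumerate}
\end{Th}

\begin{Th}\label{th:sharp}
For every $\epsilon>0$ and each of the following statements, there is a list satisfying Conditions C1--C3 on which that statement holds with $\kappa=0$.
\begin{enumerate}[label=(\alph*)]
\item $R(0)$ is less than $\epsilon$ times the gain of an implementable policy.
\item Every implementable policy gains less than $(1/2+\epsilon)R^*$.
\item Some self-consistent comparator gains less than $1/2+\epsilon$ times the gain of an implementable policy.
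\end{enumerate}
\end{Th}

\begin{Th}\label{th:est}
Assume Conditions C1--C3 in the setting of Section~\ref{sec:est}, with $\kappa=0$. Let $\wh S(\cdot\mid\x)$ be a survival function that equals one at zero and vanishes from $\tau$ on, and let $|\wh G|\le B$. Suppose that for some $\delta\le1/4$ and all $\x$, $o$ and $t<\tau$,
\[
|\log\wh S(t\mid\x)-\log S(t\mid\x)|\le\delta,\qquad|\wh G_t(\x,o)-G_t(\x,o)|\le\delta B.
\]
Then ranking living patients by $\wh G-\wh C$ gains at least $R^*/2-8\Lambda B\delta$ per period.
\end{Th}

Theorem~\ref{th:sharp} was proved in Section~\ref{sec:examples}. We now prove the other three.

\section{Proofs of Theorems \ref{th:self}, \ref{th:comp} and \ref{th:est}}\label{sec:proofs}

\subsection{Two useful lemmas}

The first lemma compares the rivals of a waiting patient with the untreated population.

\begin{Lem}\label{lem:rivals}
Fix a comparator, and add to the list a patient with a fixed mark. Let $A$ be the event that she has not been transplanted before period $0$. Let $\mathcal B$ be a measurable set of marks with $n=\nu(\mathcal B)<\infty$. Let $N$ be the number of other patients with marks in $\mathcal B$ who have not been transplanted before period $0$. Then, for every integer $k\ge0$,
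\[
\pr(A,\ N<k)\ge\pr(A)\,\pr\{\Poi(n)<k\}.
\]
\end{Lem}

\begin{proof}
The claim is trivial if $n=0$ or $k=0$. Otherwise let $p_i=\pr(A,N=i)$. For $i\ge1$, apply (\ref{eq:mecke}) conditionally on the donors to obtain
\[
ip_i=\int_{\mathcal B}\pr\big(\text{with $x$ added, $A$ holds, $x$ is untransplanted before $0$, and }N=i\big)\,\nu(dx).
\]
On the event inside the integral, deleting $x$ changes no allocation before period $0$. Without $x$, therefore, $A$ still holds and $N=i-1$. It follows that $ip_i\le np_{i-1}$, so the ratio $p_i/\pr\{\Poi(n)=i\}$ is nonincreasing in $i$. Its mean under the Poisson law conditioned on $\{i<k\}$ is thus at least its mean under the full Poisson law, which is $\pr(A)$. This is the claim.
\end{proof}

For a comparator $C$, let $V$ be the expected sum of the scores of the recipients in one period of the steady state. Let $\Phi$ be the expected sum of the $k(o)$ largest positive scores in the untreated population, where $o$ is that period's donor. Given $o$, the number of members of this population with score above $y$ is Poisson with mean $n_o(y)$. Hence
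\begin{equation}\label{eq:Phi}
\Phi=\int\!\!\int_0^\infty n_o(y)\,\gamma_{k(o)}\{n_o(y)\}\,dy\,\pi(do).
\end{equation}

\begin{Lem}\label{lem:balance}
Let $C$ be a comparator. Let $\psi_t\ge0$ be a bounded adapted process that vanishes after death, and put $r_t=E(C_{t+1}+\psi_{t+1}\mid\F_t)-C_t$. Suppose that, for some $b\ge0$,
\begin{equation}\label{eq:two}
\Lambda E\sum_t\psi_t\ge\Phi-b,\qquad\Lambda E\sum_ta_t\psi_t\le V.
\end{equation}
Then $R(C)\ge(R^*-b)/2-\Lambda E\sum_t|r_t|$.
\end{Lem}

\begin{proof}
Put $Y_t=C_t+\psi_t$. All the processes are bounded and vanish after death, and $E(D)<\infty$. Thus the sums below converge absolutely and $E(Y_t)\to0$.

\emph{The planner.} Fix a policy of the planner and a horizon $J$, and write each gain as $C_W+s_W(o)$. In each period the recipients are at most $k(o)$ members of the untreated population, so their scores have expected sum at most $\Phi$.

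Given the planner's information, a patient's future health has the same law as given her own history. Moreover $E(C_{t+1}\mid\F_t)\le C_t+r_t^+$. Hence $C_t-\sum_{u<t}r_u^+$ is a supermartingale for the planner. Stop it at her transplant or at period $J$, whichever comes first. Because $C\ge0$, the expected comparator collected from her is at most $E(C_0)+E\sum_tr_t^+$. On average $\Lambda J$ patients are listed by period $J$. Dividing by $J$ gives
\begin{equation}\label{eq:upper1}
R^*\le\Lambda E(C_0)+\Lambda E\sum_tr_t^++\Phi.
\end{equation}
Next, $E(Y_t)-E(Y_{t+1})=E(\psi_t)-E(r_t)$. Summing over $t$ gives $E\sum_t\psi_t=E(Y_0)+E\sum_tr_t$. Substitute the first inequality of (\ref{eq:two}) into (\ref{eq:upper1}) and use $C_0\le Y_0$ to obtain
\begin{equation}\label{eq:upper2}
R^*\le2\Lambda E(Y_0)+2\Lambda E\sum_tr_t^++b.
\end{equation}

\emph{The rule.} Since $a_{t+1}$ is $\F_t$-measurable,
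\[
E(a_tY_t-a_{t+1}Y_{t+1})=E\{(a_t-a_{t+1})C_t+a_t\psi_t-a_{t+1}r_t\}.
\]
The difference $a_t-a_{t+1}$ is the conditional probability that $W=t$, so
\[
R(C)=\Lambda E\sum_t(a_t-a_{t+1})C_t+V.
\]
Sum the preceding identity over $t$ and use the second inequality of (\ref{eq:two}). This gives
\begin{equation}\label{eq:lower}
R(C)\ge\Lambda E(Y_0)+\Lambda E\sum_ta_{t+1}r_t\ge\Lambda E(Y_0)-\Lambda E\sum_tr_t^-.
\end{equation}
Combining (\ref{eq:upper2}) and (\ref{eq:lower}) proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:self}}

(a) Take
\[
\psi_t=\int q_t(o)s_t(o)\,\pi(do).
\]
This is nonnegative, because $q_t(o)>0$ requires $s_t(o)>0$. By self-consistency and Proposition~\ref{pro:rec}, $r_t=0$ for all $t$. By (\ref{eq:mecke}), $\Lambda E\sum_ta_t\psi_t=V$. It remains to verify the first inequality of (\ref{eq:two}) with $b=\kappa\mu$.

Let $\bar q_t(o)$ be the conditional probability, given her history, that the typical patient would be chosen at waiting time $t$ if donor $o$ were offered to her and to the whole untreated population. We claim that
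\begin{equation}\label{eq:qq}
q_t(o)\ge\bar q_t(o).
\end{equation}
Fix her mark and $o$, and call the current period $0$. Suppose that her priority is positive. Let $\mathcal B$ be the set of marks of patients who belong to the untreated population in period $0$ and outrank her for donor $o$. The actual rule chooses her exactly when $A$ occurs and $N<k(o)$, in the notation of Lemma~\ref{lem:rivals}. That event is independent of the donor of period $0$. She would be chosen from the untreated population with probability $\pr[\Poi\{\nu(\mathcal B)\}<k(o)]$. Lemma~\ref{lem:rivals} bounds the probability of the former event below by $\pr(A)$ times this probability.

Now $\pr(A)$ involves only her earlier lottery numbers, while $\mathcal B$ and the sign of her priority involve only the current one. Averaging over her lottery numbers therefore gives $a_tq_t(o)\ge a_t\bar q_t(o)$. Since $a_t>0$, (\ref{eq:qq}) follows.

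By (\ref{eq:qq}) and (\ref{eq:mecke}), $\Lambda E\sum_t\psi_t$ is at least the expected sum of the scores of those who would be chosen from the untreated population. These patients have the $k(o)$ largest positive priorities, and each priority lies between the score minus $\kappa$ and the score. Their scores therefore sum to at least the $k(o)$ largest positive scores, less $\kappa k(o)$. Thus $\Lambda E\sum_t\psi_t\ge\Phi-\kappa\mu$, and Lemma~\ref{lem:balance} completes the proof.

(b) The comparators with values in $[0,B]$ form a finite-dimensional cube, with one coordinate for each history of a living patient that has positive probability. A recipient has $G_W(o)>C_W\ge0$, so $0\le H\le B$. Hence $C\mapsto C^\circ$ maps the cube into itself.

We check continuity at a given $C$. The typical patient's outcome is determined by the finitely many patients and periods between the last time before her listing at which the untreated population was empty and her death. Since $\kappa>0$, the priorities of living patients in this interval are almost surely distinct and nonzero. For any sequence of comparators converging to $C$, all allocations in the interval are therefore eventually the same as under $C$. By bounded convergence, the numerator and denominator of
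\[
C^\circ_t=\frac{E\{HI(W>t)\mid\F_t\}}{\pr(W>t\mid\F_t)}
\]
are continuous in $C$, and the denominator is positive. Brouwer's theorem gives a fixed point, which is self-consistent by Proposition~\ref{pro:rec}. \qed

\subsection{Proof of Theorem \ref{th:comp}}

(a) Take $\psi_t=\psi_t(C)$ from (\ref{eq:T}), so that $r_t=(\T C)_t-C_t$. By Fubini's theorem, (\ref{eq:n}) and (\ref{eq:Phi}), $\Lambda E\sum_t\psi_t=\Phi$.

For the second inequality of (\ref{eq:two}), fix $o$ and $y\ge0$, and write $k=k(o)$ and $n=n_o(y)$. Let $N_{o,y}$ be the number of untransplanted patients whose score for $o$ exceeds $y$ just before the current allocation. The rule selects $\min(N_{o,y},k)$ of them, so
\[
V=\int\!\!\int_0^\infty E\min\{N_{o,y},k(o)\}\,dy\,\pi(do).
\]
The number $\min(N_{o,y},k)$ also counts those among these patients for whom fewer than $k$ of the others have a smaller current lottery number. For a patient whose current number is $u$, the marks with score above $y$ and a smaller number have $\nu$-measure $nu$. Her current number is independent of all earlier allocations. Hence (\ref{eq:mecke}) and Lemma~\ref{lem:rivals} give
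\[
E\min(N_{o,y},k)\ge\Lambda E\sum_ta_tI\{s_t(o)>y\}\int_0^1\pr\{\Poi(nu)<k\}\,du.
\]
The last integral is $\gamma_k(n)$. Integrating over $y$ and $o$ yields $V\ge\Lambda E\sum_ta_t\psi_t$. Apply Lemma~\ref{lem:balance} with $b=0$.

(b) We first show that $\T$ preserves order. Raising $C$ lowers every $n_o(y)$ and so raises every $\gamma_{k(o)}\{n_o(y)\}$. With these weights held fixed, the function
\[
c\mapsto c+\int\!\!\int_0^{\{G_t(o)-c\}^+}\gamma_{k(o)}\{n_o(y)\}\,dy\,\pi(do)
\]
is nondecreasing, because the weights are at most one. Thus $C\le C'$ implies $C+\psi(C)\le C'+\psi(C')$, and hence $\T C\le\T C'$. If $C\le B$, then
\[
C_t+\psi_t(C)\le\int\max\{C_t,G_t(o)\}\,\pi(do)\le B,
\]
so $\T C\le B$. Since $\T0\ge0$, the iterates increase to a comparator $C^*\le B$.

For each $o$, the values $n_o(y)$ along the iteration converge to the value for $C^*$ at all but countably many $y$. Bounded convergence then gives $\psi_t(C^{(l)})\to\psi_t(C^*)$ and $\T C^*=C^*$. Part (a) gives the guarantee.

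(c) The residual of $C^{(l)}$ is $C^{(l+1)}-C^{(l)}\ge0$, and
\[
\sum_{l<L}E\sum_t\big(C_t^{(l+1)}-C_t^{(l)}\big)\le BE\lceil D\rceil.
\]
The first claim follows from (a).

For the second, add a constant $c\ge0$ to the comparator of every living patient. This lowers her scores by $c$ and replaces $n_o(y)$ by $n_o(y+c)$. The inner integral in (\ref{eq:T}) becomes the original integrand integrated over $(c,\max\{c,s_t(o)\})$, so $\psi_t$ does not increase. Together with order preservation, this shows that $C\le C'+c$ implies
\[
(\T C)_t\le(\T C')_t+c\,\pr(D>t+1\mid\F_t)\le(\T C')_t+(1-\theta)c.
\]
Thus $\T$ is a contraction in the supremum norm, which gives uniqueness and the stated rate. \qed

\medskip
Suppose that lifetimes are geometric given the baseline covariates and that gains are constant during life. Then every iterate, and hence $C^*$, is constant during life, so $C^*_W\le C^*_0$ on every path. In this case (\ref{eq:upper1}) holds even for a planner who knows the times of death. Theorem~\ref{th:comp} thus contains, in discrete time, the bound of \citet{arnosti2026} for markets in which only the patients wait.

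\subsection{Proof of Theorem \ref{th:est}}

We suppress $\x$ and give the values of all processes for a living patient; they are zero after death. Let $\wh s=\wh G-\wh C$. Let $\wh n_o$ and $\wh\psi$ be given by (\ref{eq:n}) and (\ref{eq:T}) in the fitted model. Theorem~\ref{th:comp}(b), applied to that model, gives
\[
0\le\wh C\le B,\qquad\wh S(t)\wh C_t=\sum_{u>t}\wh S(u)\wh\psi_u.
\]
Define
\[
C'_t=\sum_{u>t}S(u)\wh\psi_u/S(t),\qquad G'_t(o)=\wh s_t(o)+C'_t.
\]
Then $e^{-2\delta}\wh C\le C'\le e^{2\delta}\wh C$. Consequently
\[
|G'-G|\le\Delta,\qquad\text{where }\Delta=(\delta+e^{2\delta}-1)B.
\]

Consider the list with the true survival law, gains $G'$ and comparator $C'$. Its score is $\wh s$, so its allocations are those of the rule in the theorem. Its function $n_o$ differs from $\wh n_o$ only in that $S$ replaces $\wh S$, and so $e^{-\delta}\wh n_o\le n_o\le e^{\delta}\wh n_o$. Since $\gamma_k(n)$ is nonincreasing and $n\gamma_k(n)$ is nondecreasing, the process $\psi=\psi(C')$ of this list satisfies $e^{-\delta}\wh\psi\le\psi\le e^{\delta}\wh\psi$. Its residual is
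\[
(\T C')_t-C'_t=\frac{S(t+1)}{S(t)}\,(\psi_{t+1}-\wh\psi_{t+1}).
\]
Therefore
\[
E\sum_t|(\T C')_t-C'_t|\le(e^\delta-1)E(C'_0)\le(e^\delta-1)e^{2\delta}B.
\]

Each patient is transplanted at most once. Replacing $G'$ by $G$ thus changes the gain per period of every policy, including the planner's, by at most $\Lambda\Delta$. By Theorem~\ref{th:comp}(a), the rule gains at least
\[
R^*/2-\Lambda\{3\Delta/2+(e^\delta-1)e^{2\delta}B\}.
\]
For $\delta\le1/4$ we have $\Delta\le3.6\delta B$ and $(e^\delta-1)e^{2\delta}\le1.9\delta$. The term in braces is therefore at most $8\delta B$. \qed

\section{Relaxation of the Stationarity Assumption}\label{sec:relax}

Suppose that the list starts empty and runs for periods $1,\dots,J$. Allow the listing rate $\Lambda_j$, the law $\pr_j$ of the patients listed in period $j$, and the donor law $\pi_j$ to vary arbitrarily with $j$. Retain the independence and moment assumptions of Conditions C1--C3. Count the listing period among the baseline covariates, so that comparators and $m_L$ may depend on it, and set all gains and comparators to zero after period $J$. Let $R(C)$ and $R^*$ now denote total expected gains.

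Then Theorem~\ref{th:self}(a) holds with $\mu$ replaced by the total mean supply, and the iteration (\ref{eq:T}) again converges to a comparator with $R(C^*)\ge R^*/2$. To see this, note that the deletion property, Proposition~\ref{pro:rec} and Lemma~\ref{lem:rivals} do not use stationarity. For a patient whose current period is $j$, replace $\pi$ by $\pi_j$, and replace $n_o(y)$ by
\[
n_{j,o}(y)=\sum_{i\le j}\Lambda_i\,\pr_i\{s_{j-i}(o)>y\}.
\]
Define $V$ and $\Phi$ as sums over the $J$ periods, and read $\Lambda E$ as $\sum_i\Lambda_iE_i$, where $E_i$ is expectation for a typical patient listed in period $i$. The two inequalities in (\ref{eq:two}) were proved one period at a time, so they can be summed over periods. The identities in Lemma~\ref{lem:balance} were proved one patient at a time, so they can be summed over listing dates. The order preservation of $\T$ is unaffected. Both guarantees follow as before, and they now hold exactly for every horizon $J$.

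\end{document}
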